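# A Short Convergence Proof for the Wasserstein Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein proximal gradient algorithm minimizes the sum of a potential energy, with an $L$-smooth convex potential, and a functional $\mathcal H$ that is convex along generalized geodesics. For step sizes below $1/L$ and absolutely continuous iterates, Salim, Korba and Luise proved a discrete Evolution Variational Inequality (EVI) and deduced the Euclidean convergence rates. We give a short, self-contained proof of their theorem. Up to a constant, the functional minimized in one iteration lies between the objective and the objective plus a multiple of the squared distance to the current iterate. It also grows quadratically away from its minimizer, and these two facts give the EVI in one line. The proof uses no subdifferential calculus and identifies no optimal transport map. For lower semicontinuous $\mathcal H$, it also covers singular measures and the step size $1/L$.

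## 1 Introduction

Sampling and several other tasks in machine learning amount to minimizing a functional over the space $\mathcal P_2$ of probability measures on $\mathbb R^d$ with finite second moment. A common template is

$$\min_{\mu\in\mathcal P_2}\ \mathcal G(\mu):=\int V\,d\mu+\mathcal H(\mu),\tag{1}$$

where $V$ is smooth and $\mathcal H$ is not. For example, if $\mathcal H$ is the negative entropy, then $\mathcal G$ is, up to a constant, the Kullback–Leibler divergence from the measure proportional to $e^{-V}$.

The Forward Backward (FB) scheme for (1) alternates a gradient step on $V$ with a Jordan–Kinderlehrer–Otto (JKO) step [9] on $\mathcal H$. Wibisono [15] considered it for the entropy, and Salim, Korba and Luise [12] analyzed it in general. They assume that $V$ is $L$-smooth and $\lambda$-strongly convex with $\lambda\ge0$, that $\mathcal H$ is convex along generalized geodesics and finite only on absolutely continuous measures, that $\mu_0$ is absolutely continuous, and that the step size satisfies $\gamma<1/L$. Their main result [12, Proposition 8 and Theorem 9] is the discrete EVI

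$$W_2^2(\mu_{n+1},\pi)\le(1-\gamma\lambda)W_2^2(\mu_n,\pi)-2\gamma\big(\mathcal G(\mu_{n+1})-\mathcal G(\pi)\big),\qquad \pi\in\mathcal P_2.\tag{2}$$

It yields an $O(1/n)$ rate, and a linear rate when $\lambda>0$.

**Related works.** The proof in [12] identifies the optimal transport maps of both half steps and describes the JKO step by a Fréchet subgradient. It then proves a subgradient inequality along generalized geodesics and combines separate EVIs for the two half steps. The EVI for the gradient step has a precursor in the analysis of Langevin Monte Carlo by Durmus, Majewski and Miasojedow [8]. Diao et al. [6] prove the analogue of (2) for Gaussian variational inference, using the differential structure of the Bures–Wasserstein space.

The closest work is that of Di Marino, Naldi and Villa [7]. They treat the JKO step without subgradients, by an argument of Ambrosio, Gigli and Savaré [1, Theorem 4.1.2] that we also use. For the FB scheme they build on [12] to obtain a refined EVI, and they keep the absolute continuity assumption on the domain of $\mathcal H$. Accelerated variants, which are different algorithms, are studied in [13].

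In Euclidean space, it is classical to analyze a proximal gradient step through a strongly convex majorant of the objective [3, 11], and we borrow that strategy. Léger and Aubin-Frankowski [10] develop surrogates for general costs; see also [2]. In the Wasserstein space, reformulations of the FB step as a single minimization appear in [5, Appendix F] and, for differences of convex functionals, in [4, Proposition 6].

**Contributions.** Our contribution is a proof of (2). We observe that the Euclidean two-sided bound on the majorant passes to $\mathcal P_2$ when one takes an infimum over all couplings, and that this infimum is the JKO objective up to a constant. This handles everything that involves $V$ at once, and there are no half-step estimates left to reconcile. The proof of (2) invokes no lemma from the works above and no theorem of optimal transport.

Section 2 fixes the notation, and Section 3 states the scheme and the assumptions. Section 4 contains the whole proof of the EVI and of the rates. Two complements, which that proof does not use, are proved in the appendix.

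## 2 Preliminaries

### 2.1 Notations

We write $X\sim\mu$ if the random vector $X$ has law $\mu$, and $T_\#\mu$ for the law of $T(X)$. The identity map is $I$, and the norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. A measure in $\mathcal P_2$ is *regular* if it is absolutely continuous with respect to the Lebesgue measure. Throughout, $\mathcal H:\mathcal P_2\to(-\infty,+\infty]$ has a nonempty domain $D(\mathcal H)=\{\mathcal H<\infty\}$.

### 2.2 Optimal transport and generalized geodesics

The Wasserstein distance is defined by

$$W_2^2(\mu,\rho)=\inf_{X\sim\mu,\ Z\sim\rho}\mathbb E\|Z-X\|^2,$$

where the infimum runs over all couplings. A pair $(X,Z)$ attaining it is *optimal*.

Following [1, Section 9.2], we say that $\mathcal H$ is *convex along generalized geodesics with base $\nu$* if the following holds. For all $\rho_0,\rho_1\in D(\mathcal H)$, there are jointly defined $Y\sim\nu$, $Z_0\sim\rho_0$ and $Z_1\sim\rho_1$ such that $(Y,Z_0)$ and $(Y,Z_1)$ are optimal, and the law $\rho_t$ of $Z_t=(1-t)Z_0+tZ_1$ satisfies

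$$\mathcal H(\rho_t)\le(1-t)\mathcal H(\rho_0)+t\mathcal H(\rho_1),\qquad t\in[0,1].\tag{3}$$

The convexity assumption of [12] is (3) for every regular base $\nu$, with $Z_i=T_\nu^{\rho_i}(Y)$, where $T_\nu^\rho$ denotes the optimal transport map from $\nu$ to $\rho$.

## 3 The Forward Backward scheme

Fix $\gamma>0$ and $\mu_0\in\mathcal P_2$, and let $S=I-\gamma\nabla V$. Our results concern any sequence satisfying

$$\nu_{n+1}=S_\#\mu_n,\qquad \mu_{n+1}\in\operatorname*{arg\,min}_{\rho\in\mathcal P_2}\ \mathcal H(\rho)+\frac1{2\gamma}W_2^2(\nu_{n+1},\rho).\tag{4}$$

Note that $\mu_{n+1}\in D(\mathcal H)$. We use the following assumptions.

- **A1.** $V$ is differentiable and $\nabla V$ is $L$-Lipschitz.
- **A2.** $V-\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda\in\mathbb R$.
- **B.** For every $n\ge0$, $\mathcal H$ is convex along generalized geodesics with base $\nu_{n+1}$.

Assumption A1 implies A2 with $\lambda=-L$, and we need $\lambda\ge0$ only for the rates. Together, A1 and A2 give

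$$\frac\lambda2\|z-x\|^2\le V(z)-V(x)-\langle\nabla V(x),z-x\rangle\le\frac L2\|z-x\|^2,\tag{5}$$

so $\lambda\le L$. Under A1, $|V|$ and $\|\nabla V\|^2$ grow at most quadratically. Hence $\nu_{n+1}\in\mathcal P_2$, and all the expectations below are finite.

The hypotheses of [12] include A1, A2 and the following.

- **R.** $\mathcal H$ is convex along generalized geodesics with every regular base, $\mu_0$ and all elements of $D(\mathcal H)$ are regular, and $\gamma L<1$.

**Lemma 1.** *Assume A1 and R. Then every $\nu_{n+1}$ is regular, so B holds.*

*Proof.* Since $\|S(x)-S(x')\|\ge(1-\gamma L)\|x-x'\|$, the map $S$ has a Lipschitz inverse on its range. Thus $S^{-1}(N)$ is Lebesgue null whenever $N$ is. Every $\mu_n$ is regular by R, hence so is $S_\#\mu_n$. ∎

**Remark 1.** Lemma 1 is the only role of absolute continuity in our proof of (2). If $\mathcal H$ is lower semicontinuous for $W_2$, then convexity for regular bases implies convexity for all bases. This is noted in [7] and proved in Appendix B. In that case B holds with no condition on $\mu_0$, $D(\mathcal H)$ or $\gamma$.

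## 4 Non asymptotic analysis

### 4.1 A surrogate for the objective

Fix $n\ge0$ and define

$$\mathcal Q(\rho):=\mathcal H(\rho)+\frac1{2\gamma}W_2^2(\nu_{n+1},\rho)+\int\Big(V-\frac\gamma2\|\nabla V\|^2\Big)d\mu_n.$$

The last term does not depend on $\rho$, so $\mu_{n+1}$ minimizes $\mathcal Q$. The first lemma compares $\mathcal Q$ with $\mathcal G$ and needs no convexity of $\mathcal H$.

**Lemma 2.** *Assume A1, A2 and $\gamma L\le1$. For every $\rho\in\mathcal P_2$,*

$$\mathcal G(\rho)+\frac{1-\gamma L}{2\gamma}W_2^2(\mu_n,\rho)\ \le\ \mathcal Q(\rho)\ \le\ \mathcal G(\rho)+\frac{1-\gamma\lambda}{2\gamma}W_2^2(\mu_n,\rho).$$

*Proof.* Expanding the square gives

$$q(x,z):=\frac{\|z-S(x)\|^2}{2\gamma}+V(x)-\frac\gamma2\|\nabla V(x)\|^2=V(x)+\langle\nabla V(x),z-x\rangle+\frac{\|z-x\|^2}{2\gamma}.$$

So (5) reads

$$V(z)+\frac{1-\gamma L}{2\gamma}\|z-x\|^2\ \le\ q(x,z)\ \le\ V(z)+\frac{1-\gamma\lambda}{2\gamma}\|z-x\|^2.\tag{6}$$

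Evaluate (6) at $X\sim\mu_n$ and $Z\sim\rho$, take expectations, take the infimum over all couplings, and add $\mathcal H(\rho)$. Both coefficients are nonnegative, so the outer terms become the claimed bounds.

The middle term becomes $\mathcal Q(\rho)$, because $(S(X),Z)$ runs over all couplings of $\nu_{n+1}$ and $\rho$. Indeed, the coupling $\nu_{n+1}(dy)K(y,dz)$ is obtained by drawing $X\sim\mu_n$ and then $Z\sim K(S(X),\cdot)$. ∎

The second lemma says that $\mathcal Q$ grows quadratically away from its minimizer. The statement and its proof are standard [1, Theorem 4.1.2], [7, Theorem 2.13].

**Lemma 3.** *Assume A1 and B. For every $\pi\in\mathcal P_2$,*

$$\mathcal Q(\mu_{n+1})+\frac1{2\gamma}W_2^2(\mu_{n+1},\pi)\le\mathcal Q(\pi).$$

*Proof.* We may assume $\pi\in D(\mathcal H)$. Take $(Y,Z_0,Z_1)$ as in (3), with base $\nu_{n+1}$, $\rho_0=\mu_{n+1}$ and $\rho_1=\pi$. Then

$$W_2^2(\nu_{n+1},\rho_t)\le\mathbb E\|Z_t-Y\|^2=(1-t)W_2^2(\nu_{n+1},\rho_0)+tW_2^2(\nu_{n+1},\rho_1)-t(1-t)\,\mathbb E\|Z_1-Z_0\|^2.$$

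Together with (3) and the minimality of $\mu_{n+1}$, this gives

$$\mathcal Q(\mu_{n+1})\le\mathcal Q(\rho_t)\le(1-t)\mathcal Q(\mu_{n+1})+t\mathcal Q(\pi)-\frac{t(1-t)}{2\gamma}\mathbb E\|Z_1-Z_0\|^2.$$

Subtract $(1-t)\mathcal Q(\mu_{n+1})$, divide by $t$ and let $t\downarrow0$ to obtain

$$\mathcal Q(\mu_{n+1})+\frac1{2\gamma}\mathbb E\|Z_1-Z_0\|^2\le\mathcal Q(\pi).\tag{7}$$

Finally, $\mathbb E\|Z_1-Z_0\|^2\ge W_2^2(\mu_{n+1},\pi)$. ∎

### 4.2 Discrete EVI

**Theorem 4.** *Assume A1, A2, B and $\gamma L\le1$. For all $n\ge0$ and $\pi\in\mathcal P_2$,*

$$W_2^2(\mu_{n+1},\pi)\le(1-\gamma\lambda)W_2^2(\mu_n,\pi)-2\gamma\big(\mathcal G(\mu_{n+1})-\mathcal G(\pi)\big)-(1-\gamma L)W_2^2(\mu_n,\mu_{n+1}).$$

*In particular, (2) holds.*

*Proof.* In Lemma 3, bound $\mathcal Q(\mu_{n+1})$ from below and $\mathcal Q(\pi)$ from above by Lemma 2, and multiply by $2\gamma$. ∎

By Lemma 1, this contains Proposition 8 and Theorem 9 of [12].

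**Remark 2 (Comparison with earlier proofs).** The table shows what becomes of each step in [12].

| Step in [12] | In the present proof |
|---|---|
| $\nu_{n+1}$ is regular (Lemma 2 there) | Lemma 1, only to match hypotheses |
| $S$ is an optimal transport map (Lemma 2 there) | not needed |
| Subgradient description of the JKO step (Lemma 3 there, from [1, Lemma 10.1.2]) | not needed |
| Subgradient inequality along generalized geodesics (Lemma 4 there) | not needed |
| EVI for the JKO step (Lemma 6 there) | Lemma 3 |
| EVI for the gradient step (Lemma 7 there), then combination of the two EVIs | one infimum in (6) |

The subgradients can already be removed by [1, 7]. The further simplification is in the last row. Adding the two half-step EVIs does not give (2), because it leaves the remainder

$$\gamma^2\|\nabla V\|_{\mu_n}^2-W_2^2(\nu_{n+1},\mu_{n+1})+2\gamma\int V\,d(\mu_{n+1}-\mu_n)$$

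on the right-hand side. A third estimate, along the composition of the two transport maps, is then needed to show that this is nonpositive. Lemma 2 shows that this estimate and the EVI for the gradient step are the two sides of the single inequality (6). They are proved together, without choosing any optimal coupling.

### 4.3 Descent and convergence rates

Taking $\pi=\mu_n$ in (2) gives $\mathcal G(\mu_{n+1})\le\mathcal G(\mu_n)$. The rates of [12, Corollaries 10 and 11] therefore need no separate descent lemma.

**Corollary 5 (Rates).** *Assume A1, A2 with $\lambda\ge0$, B and $\gamma L\le1$. Let $\mu_\star$ minimize $\mathcal G$. For every $n\ge1$,*

$$\mathcal G(\mu_n)-\mathcal G(\mu_\star)\le\frac{W_2^2(\mu_0,\mu_\star)}{2\gamma n},\qquad W_2^2(\mu_n,\mu_\star)\le(1-\gamma\lambda)^nW_2^2(\mu_0,\mu_\star).$$

*Proof.* Take $\pi=\mu_\star$ in (2), and note that $0\le1-\gamma\lambda\le1$. Monotonicity and telescoping give

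$$2\gamma n\big(\mathcal G(\mu_n)-\mathcal G(\mu_\star)\big)\le2\gamma\sum_{k=1}^n\big(\mathcal G(\mu_k)-\mathcal G(\mu_\star)\big)\le W_2^2(\mu_0,\mu_\star).$$

For the second bound, use $\mathcal G(\mu_{n+1})\ge\mathcal G(\mu_\star)$ in (2) and iterate. ∎

The quantitative descent lemma [12, Theorem 5] also follows from (6) and (7), as shown in Appendix A. Its statement involves transport maps and a subgradient, so we give it in the regular setting. As in [12], $\xi\in L^2(\mu)$ is a *strong Fréchet subgradient* of $\mathcal H$ at $\mu$ if, for every $\phi\in L^2(\mu)$,

$$\mathcal H((I+\varepsilon\phi)_\#\mu)\ge\mathcal H(\mu)+\varepsilon\langle\xi,\phi\rangle_\mu+o(\varepsilon).$$

**Proposition 6 (Descent).** *Assume A1 and R. Let $X_{n+1}=T_{\nu_{n+1}}^{\mu_{n+1}}\circ S$ and $\xi=(T_{\mu_{n+1}}^{\nu_{n+1}}-I)/\gamma$. Then $\xi$ is a strong Fréchet subgradient of $\mathcal H$ at $\mu_{n+1}$, and*

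$$\mathcal G(\mu_{n+1})\le\mathcal G(\mu_n)-\gamma\Big(1-\frac{L\gamma}2\Big)\|\nabla V+\xi\circ X_{n+1}\|_{\mu_n}^2.$$

## 5 Conclusion

The convergence theorem for the FB scheme follows from the Euclidean surrogate argument with two short additions. The bounds on $V$ hold along every coupling, so they survive an infimum over couplings. The convexity of $\mathcal H$ is used once, along a generalized geodesic based at $\nu_{n+1}$. As in [12], the JKO step is assumed exact, and computing it efficiently remains a separate problem.

## Appendix A. Proof of Proposition 6

We use Brenier's theorem [1, Section 6.2.3]: if $\nu$ is regular and $\rho\in\mathcal P_2$, then their optimal coupling is unique and is induced by the map $T_\nu^\rho$. By R and Lemma 1, both $\mu_{n+1}$ and $\nu_{n+1}$ are regular.

Let $\rho_0=\mu_{n+1}$ and $\rho_1=\mu_n$. Take $X\sim\mu_n$, $Y=S(X)$ and $Z_i=T_{\nu_{n+1}}^{\rho_i}(Y)$. By uniqueness, $Y=T_{\mu_{n+1}}^{\nu_{n+1}}(Z_0)=Z_0+\gamma\xi(Z_0)$ almost surely. Hence

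$$X-Z_0=\gamma\,(\nabla V+\xi\circ X_{n+1})(X).\tag{8}$$

*The subgradient.* Let $\phi\in L^2(\mu_{n+1})$. Minimality in (4) gives

$$\mathcal H(\mu_{n+1})+\frac{\mathbb E\|Z_0-Y\|^2}{2\gamma}\le\mathcal H((I+\varepsilon\phi)_\#\mu_{n+1})+\frac{\mathbb E\|Z_0+\varepsilon\phi(Z_0)-Y\|^2}{2\gamma}.$$

Expanding the square yields the subgradient inequality, with remainder $-\varepsilon^2\|\phi\|^2_{\mu_{n+1}}/(2\gamma)$.

*The descent.* We may assume $\mathcal G(\mu_n)<\infty$, and we use A2 with $\lambda=-L$. Since $(Y,Z_i)$ is optimal, (6) gives

$$\mathcal Q(\rho_i)=\mathcal H(\rho_i)+\mathbb E\,q(X,Z_i)\ge\mathcal G(\rho_i)+\frac{1-\gamma L}{2\gamma}\mathbb E\|Z_i-X\|^2,\qquad i=0,1.$$

Lemma 2 gives $\mathcal Q(\mu_n)=\mathcal G(\mu_n)$. As $\gamma L<1$, the case $i=1$ forces $Z_1=X$ almost surely. By uniqueness of the optimal couplings, $(Y,Z_0,Z_1)$ has the law of the triple in (3), so (7) applies with $\pi=\mu_n$. Combining it with the case $i=0$,

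$$\mathcal G(\mu_n)\ge\mathcal Q(\mu_{n+1})+\frac1{2\gamma}\mathbb E\|X-Z_0\|^2\ge\mathcal G(\mu_{n+1})+\frac{2-\gamma L}{2\gamma}\mathbb E\|X-Z_0\|^2.$$

Substituting (8) concludes the proof. ∎

## Appendix B. Proof of the claim in Remark 1

We use that convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [14, Theorem 6.9].

Fix $\nu\in\mathcal P_2$ and $\rho_0,\rho_1\in D(\mathcal H)$. The measures $\nu^k=\nu*\mathcal N(0,I/k)$ are regular and converge to $\nu$ in $W_2$. Let $(Y^k,Z_0^k,Z_1^k)$ be a triple as in (3) with base $\nu^k$.

These triples have bounded second moments, so a subsequence converges in law to a triple $(Y,Z_0,Z_1)$ with marginals $\nu,\rho_0,\rho_1$. The second moment of a triple is the sum of those of its marginals, so the convergence holds in $W_2$ on $\mathbb R^{3d}$. Every linear image therefore converges in $W_2$ as well. Along the subsequence,

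$$\mathbb E\|Y-Z_i\|^2=\lim_kW_2^2(\nu^k,\rho_i)=W_2^2(\nu,\rho_i),$$

so both pairs $(Y,Z_i)$ are optimal. For each $t$, the law of $(1-t)Z_0^k+tZ_1^k$ converges in $W_2$ to that of $Z_t$, and (3) passes to the limit by lower semicontinuity. ∎
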